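# How Many Words Can a Spectrum Predict? The Capacity of Spectrum-Controlled Softmax Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectrum control trains the output embedding matrix of a language model so that its singular values follow a prescribed profile. Its premise is that slow decay makes the softmax layer more expressive. We ask how much a given profile can express when the encoder is ideal and its outputs have bounded norm. We show that the answer is governed by one explicit function $C$ of the singular values. For $N$ equally frequent words and embedding dimension at most $N/\log^2N$, the best perplexity is $\max\{1,Ne^{-C}\}$ up to a factor $O(\sqrt{\log N})$, for every profile. We also determine the number of words that a profile can predict, up to a factor $1+o(1)$. For the polynomial profile $c_1k^{-\gamma}$ with $\gamma>1/2$, this number is an explicit constant times $c_1^2/(\log c_1)^{2\gamma+1}$, and we obtain the optimal training loss on Zipfian text up to constant factors. The proofs combine a Kraft-type inequality for softmax layers with a matching random code.

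## 1 INTRODUCTION

A neural language model predicts the next word by applying a softmax to $\mathbf W\mathbf h$, where $\mathbf h$ encodes the context and $\mathbf W$ is the output embedding matrix. Gao et al. (2019) observed that the singular values of a trained $\mathbf W$ fall off quickly. Wang et al. (2020) responded with *spectrum control*, which steers them towards a slowly decaying polynomial or exponential profile.

Theorem 4.1 of Wang et al. (2020) bounds the expected loss by two terms: the smallest training loss available under the profile, and a generalization gap. The gap is estimated explicitly. Of the training loss, it is only observed that a larger feasible set can do no worse. Yet this is the term that slow decay is meant to improve. So we ask: **what is the lowest loss that a softmax layer with a given spectrum can reach?**

Neither the rank nor the Frobenius norm answers this question. We show that it is answered by

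$$C(\boldsymbol\tau)=\min_{\boldsymbol\rho\in[0,1)^d}\Bigg\{\Big(\sum_{k=1}^d(1-\rho_k)^2\tau_k^2\Big)^{1/2}-\frac12\sum_{k=1}^d\log(1-\rho_k^2)\Bigg\},\tag{1.1}$$

which we call the *spectral capacity*. When singular values $\mathbf s$ are shared by $m$ equally frequent words, the layer can extract at most $C(\mathbf s/\sqrt m)$ nats from a hidden state of unit norm, and a random layer extracts nearly that much. The layer can therefore predict about $M$ words, where $\log M=C(\mathbf s/\sqrt M)$. We prove these statements for arbitrary profiles, extend them to arbitrary word frequencies, and evaluate them for the two profiles used in spectrum control.

## 2 RELATED WORK

Work on the softmax bottleneck limits the layer through its rank (Yang et al., 2018; Ganea et al., 2019; Godey et al., 2024). Where singular values enter those bounds, they belong to a target that is approximated at low rank. Rank alone does not limit confident prediction: with unbounded weights, two dimensions suffice (Godey & Artzi, 2026).

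Norm constraints are studied in the neural collapse literature, whose free-encoder model we adopt. For balanced classes and hidden states in the unit ball, Graf et al. (2021) bound the loss below by

$$\log\Big(1+(N-1)\exp\big(-\tfrac{\sqrt N}{N-1}\|\mathbf W\|_F\big)\Big).\tag{2.1}$$

A regular simplex, which has $N-1$ equal singular values, attains this bound. For many classes in few dimensions, Lu & Steinerberger (2022) treat the limit $N\to\infty$ and Jiang et al. (2024) the zero-temperature limit, both with constraints on the norm of each row. Bound (2.1) corresponds roughly to taking $\boldsymbol\rho=0$ in (1.1). For decaying spectra its exponent has the wrong order (Remark 5.3). We know of no earlier matching bounds for a prescribed spectrum.

Mathematically, the closest work is in information theory. Zou et al. (2026) prove that Gaussians are extremal for information-constrained transport of a distribution to itself. This is the counterpart of our bound on the average loss in the special case where each hidden state equals its word's embedding. We need arbitrary hidden states, and an inequality that weighs each word separately.

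Several of our tools are borrowed. The substitution $(\mathbf w+\mathbf h)/2$ is due to Minty (1962) and is used for entropic transport by Eckstein & Nutz (2022) and Malamut & Sylvestre (2023). Positive definiteness is a standard way to bound Gaussian energies (Cohn & de Courcy-Ireland, 2018). Random codes on a thin shell go back to Shannon (1959) and Gallager (1965).

## 3 PROBLEM SETUP

**Notation:** Logarithms are natural. We write $\sigma_k(\mathbf W)$ for the $k$-th largest singular value, $\|\cdot\|_2$ for the Euclidean or spectral norm, and $\odot$ for the coordinatewise product. The relation $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that $a/b$ stays between positive constants.

### 3.1 THE SPECTRUM-CONTROLLED LAYER

A matrix $\mathbf W\in\mathbb R^{N\times d}$ with rows $\mathbf w_y$ and a bias $\mathbf b\in\mathbb R^N$ define

$$p(y\mid\mathbf h)=\frac{\exp(\langle\mathbf w_y,\mathbf h\rangle+b_y)}{\sum_{j=1}^N\exp(\langle\mathbf w_j,\mathbf h\rangle+b_j)}.$$

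Given a profile $s_1\ge\dots\ge s_d>0$, the feasible set is

$$\mathcal P(\mathbf s)=\{\mathbf W:\sigma_k(\mathbf W)\le s_k\text{ for all }k\}.$$

Wang et al. (2020) use $s_k=c_1k^{-\gamma}$ and $s_k=c_1\exp(-c_2k^\gamma)$, with $\mathbf b=0$. We allow a bias unless stated otherwise. Our impossibility results then cover $\mathbf b=0$ as well.

We require $\|\mathbf h\|_2\le1$. A radius $R$ is handled by replacing $\mathbf s$ with $R\mathbf s$.

### 3.2 MEASURES OF EXPRESSIVE POWER

The *peak probability* of word $y$ is $p_y^*=\max_{\|\mathbf h\|_2\le1}p(y\mid\mathbf h)$. For word frequencies $q_1\ge\dots\ge q_N>0$ summing to one, define

$$L^*(\mathbf q)=\inf_{\mathbf W\in\mathcal P(\mathbf s),\,\mathbf b}\ \sum_yq_y\log\frac1{p_y^*},\qquad N_{\rm eff}=\sup_{\mathbf W\in\mathcal P(\mathbf s),\,\mathbf b}\ \sum_yp_y^*.$$

Thus $L^*(\mathbf q)$ is the least training loss on a corpus with frequencies $\mathbf q$, over all feasible layers and all hidden states. We write $L^*_{\rm unif}$ when $q_y=1/N$.

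The *effective vocabulary* $N_{\rm eff}$ is the largest expected number of correct outputs when the layer is prompted once for each word and sampled. The sum that defines it is the Shtarkov (1987) sum of the layer.

Finally, let

$$\bar q_m=\sum_{y>m}q_y,\qquad H_m(\mathbf q)=\sum_{y>m}q_y\log\frac{\bar q_m}{q_y}.$$

This is the loss of a predictor that is perfect on the $m$ most frequent words and uses a unigram model on the rest.

## 4 MAIN RESULTS

### 4.1 SPECTRAL CAPACITY

For $\boldsymbol\tau\in(0,\infty)^d$, the minimizer in (1.1) is unique. Let $A(\boldsymbol\tau)$ be the value of the square-root term there. Appendix A shows that $A(\boldsymbol\tau)=\sum_k\rho_k/(1+\rho_k)$, so $2A$ is a soft count of the directions in use. In particular $A\le\min\{C,d/2\}$.

For real $m>0$, put

$$C_m=C(\mathbf s/\sqrt m),\qquad A_m=A(\mathbf s/\sqrt m).$$

Since $C_m$ is positive, continuous and decreasing in $m$, there is a unique $M>1$ with

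$$\log M=C_M.\tag{4.1}$$

### 4.2 BOUNDS AT EVERY SIZE

The first theorem limits every layer with the given spectrum. Its proof is in Appendix A.

**Theorem 4.1.** Let $\mathbf W\in\mathcal P(\mathbf s)$, let $\mathbf b$ be arbitrary, and order the words so that $p_1^*\ge\dots\ge p_N^*$. For every integer $m\ge1$,

$$\sum_{y>m}p_y^*\le e^{C_m}.\tag{4.2}$$

Moreover, for every $\mathbf q$ and every integer $m\ge2$,

$$L^*_{\rm unif}\ge\log N-C_N,\qquad N_{\rm eff}\le m+e^{C_m},\qquad L^*(\mathbf q)\ge\Big(1-\frac{C_m}{\log m}\Big)H_{2m}(\mathbf q).\tag{4.3}$$

The second theorem gives a construction for each bound in (4.3). Its proof is in Appendix B.

**Theorem 4.2.** There is an absolute constant $K$ with the following property. Let

$$\eta_m=K\sqrt{1+A_m}\,\exp\big(KA_m\sqrt{d/m}\big)\cdot me^{-C_m}.$$

For every $\mathbf q$ and every integer $1\le m\le N$,

$$L^*_{\rm unif}\le\log(1+\eta_N),\qquad N_{\rm eff}\ge\frac m{1+\eta_m},\qquad L^*(\mathbf q)\le H_m(\mathbf q)+\eta_m+\sqrt{\eta_m}.\tag{4.4}$$

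The first bound also holds under the restriction $\mathbf b=0$, with $\eta_N$ multiplied by $1+s_1/\sqrt N$.

### 4.3 THE CAPACITY THEOREM

Together these bounds answer our question. The proof is in Appendix C.

**Theorem 4.3.**

(i) There is an absolute constant $K'$ such that, for every profile with $N\ge3$ and $d\le N/\log^2N$,

$$\max\{1,Ne^{-C_N}\}\le\exp(L^*_{\rm unif})\le K'\sqrt{\log N}\,\max\{1,Ne^{-C_N}\}.$$

(ii) Along any sequence of profiles and vocabularies with $A_M\to\infty$, $d/M\to0$ and $N\ge M$,

$$N_{\rm eff}=M\bigg(1+O\Big(\frac{\log A_M}{A_M}+\sqrt{\frac dM}\Big)\bigg).$$

**Remark 4.4.** Slow decay raises capacity even at a fixed Frobenius norm, where the feasible sets are not nested. As a function of $(\tau_k^2)_k$, formula (1.1) is symmetric and is a minimum of concave functions. It is therefore Schur-concave. Flattening the squared singular values while keeping their sum can only increase $C_m$ and $M$.

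**Remark 4.5.** A dominant singular value contributes little. Taking $1-\rho_1=1/(1+\tau_1)$ in (1.1) gives

$$C(\tau_1,\dots,\tau_d)\le C(\tau_2,\dots,\tau_d)+1+\tfrac12\log(1+\tau_1).$$

By contrast, $C(\boldsymbol\tau)\to\|\boldsymbol\tau\|_2$ when a fixed norm is spread evenly over more and more directions. Norm spent on one spike is converted into information logarithmically, while norm spread widely is converted linearly.

## 5 APPLICATION TO THE TWO PRIORS

In this section $\gamma$ and $c_2$ are fixed and $c_1\to\infty$. We assume $d/\log c_1\to\infty$, $d\le c_1$ and $N\ge8M$. The proofs are in Appendix D.

### 5.1 POLYNOMIAL DECAY

**Corollary 5.1.** Let $s_k=c_1k^{-\gamma}$ with $\gamma>1/2$, and put

$$J_\gamma=\int_0^{1/2}\Big(\frac{1-2a}{(1-a)\sqrt a}\Big)^{1/\gamma}da.$$

Then

$$N_{\rm eff}\sim J_\gamma^{2\gamma}\Big(\frac{2\gamma+1}4\Big)^{2\gamma+1}\frac{c_1^2}{(\log c_1)^{2\gamma+1}}.$$

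For Zipfian frequencies $q_y\propto y^{-\alpha}$ with fixed $\alpha>1$,

$$L^*(\mathbf q)\asymp c_1^{-2(\alpha-1)}(\log c_1)^{1+(\alpha-1)(2\gamma+1)}.$$

For example, $J_1=2\sqrt2-2\log(1+\sqrt2)$, so the profile $c_1/k$ predicts asymptotically about $0.479\,c_1^2/\log^3c_1$ words.

### 5.2 EXPONENTIAL DECAY

**Corollary 5.2.** Let $s_k=c_1\exp(-c_2k^\gamma)$ with $c_2,\gamma>0$. Then

$$\log\frac{c_1^2}{N_{\rm eff}}\sim2c_2^{1/(\gamma+1)}\Big(\frac{4(\gamma+1)}\gamma\log c_1\Big)^{\gamma/(\gamma+1)}.$$

**Remark 5.3.** Both profiles have Frobenius norm of order $c_1$, so (2.1) cannot distinguish them. With $x=c_1/\sqrt N$, it allows the layer to extract order $x$ nats. Given enough dimensions, the capacities are of order $x^{2/(2\gamma+1)}$ and $(\log x)^{1+1/\gamma}$ respectively; see (D.2) and (D.3).

## 6 CONCLUSIONS AND FUTURE WORK

The function (1.1) determines the best perplexity of a spectrum-controlled layer on balanced data, and the number of words the layer can predict. It gives a quantitative reason to prefer slow decay.

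Our constructions assume a free encoder and do not model weight tying. We have not tested how close trained models come to these limits. For Zipfian frequencies we obtain the order of the optimal loss under polynomial decay, but not its leading constant. Finding that constant would require understanding how frequent and rare words share the same singular directions.

## REFERENCES

- H. Cohn and M. de Courcy-Ireland. The Gaussian core model in high dimensions. *Duke Math. J.*, 2018.
- S. Eckstein and M. Nutz. Convergence rates for regularized optimal transport via quantization. arXiv:2208.14391, 2022.
- R. Gallager. A simple derivation of the coding theorem and some applications. *IEEE Trans. Inf. Theory*, 1965.
- O.-E. Ganea, S. Gelly, G. Bécigneul and A. Severyn. Breaking the softmax bottleneck via learnable monotonic pointwise non-linearities. *ICML*, 2019.
- J. Gao, D. He, X. Tan, T. Qin, L. Wang and T.-Y. Liu. Representation degeneration problem in training natural language generation models. *ICLR*, 2019.
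- N. Godey and Y. Artzi. Lost in backpropagation: The LM head is a gradient bottleneck. arXiv:2603.10145, 2026.
- N. Godey, É. de la Clergerie and B. Sagot. Why do small language models underperform? arXiv:2404.07647, 2024.
- F. Graf, C. Hofer, M. Niethammer and R. Kwitt. Dissecting supervised contrastive learning. *ICML*, 2021.
- J. Jiang et al. Generalized neural collapse for a large number of classes. *ICML*, 2024.
- J. Lu and S. Steinerberger. Neural collapse under cross-entropy loss. *Appl. Comput. Harmon. Anal.*, 2022.
- H. Malamut and M. Sylvestre. Convergence rates of the regularized optimal transport: Disentangling suboptimality and entropy. arXiv:2306.06940, 2023.
- G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.
- C. Shannon. Probability of error for optimal codes in a Gaussian channel. *Bell Syst. Tech. J.*, 1959.
- Y. Shtarkov. Universal sequential coding of single messages. *Probl. Inf. Transm.*, 1987.
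- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.
- L. Wang, J. Huang, K. Huang, Z. Hu, G. Wang and Q. Gu. Improving neural language generation with spectrum control. *ICLR*, 2020.
- Z. Yang, Z. Dai, R. Salakhutdinov and W. Cohen. Breaking the softmax bottleneck: A high-rank RNN language model. *ICLR*, 2018.
- J. Zou, J. Chen, A. Özgür and J. Wang. A self-coupling Gaussian extremal inequality for information-constrained optimal transport with applications to rate-distortion-perception. arXiv:2610.25041, 2026.

APPENDIX

## A PROOF OF THEOREM 4.1

**Preliminaries** Fix $\boldsymbol\tau\in(0,\infty)^d$. The objective in (1.1) is strictly convex, tends to infinity as any $\rho_k\to1$, and has negative $k$-th partial derivative at $\rho_k=0$. Its minimizer $\boldsymbol\rho$ is therefore unique and interior. Write $A=A(\boldsymbol\tau)$ and define

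$$t_k=\frac{(1-\rho_k)\tau_k}A,\qquad\beta_k=\tau_kt_k,\qquad a_k=(1-\rho_k)\beta_k,\qquad D=\prod_k(1-\rho_k^2)^{1/2}.$$

Then $\|\mathbf t\|_2=1$, and stationarity gives

$$\beta_k=\frac{\rho_k}{1-\rho_k^2},\qquad a_k=At_k^2=\frac{\rho_k}{1+\rho_k}<\frac12,\qquad\sum_ka_k=A,\qquad e^{C(\boldsymbol\tau)}=\frac{e^A}D.\tag{A.1}$$

Eliminating $\rho_k$, we get

$$\tau_k^2=A\,\theta(a_k),\qquad\text{where }\theta(a)=\frac{a(1-a)^2}{(1-2a)^2}.\tag{A.2}$$

The function $\theta$ increases on $(0,1/2)$, and $A=\sum_k\theta^{-1}(\tau_k^2/A)$. Hence $A(\lambda\boldsymbol\tau)$ increases with $\lambda$.

Using the same $\boldsymbol\rho$ in (1.1) for $\lambda\boldsymbol\tau$ gives

$$C(\lambda\boldsymbol\tau)\le C(\boldsymbol\tau)+(\lambda-1)A(\boldsymbol\tau)\qquad(\lambda>0).\tag{A.3}$$

Exchanging the roles of $\boldsymbol\tau$ and $\lambda\boldsymbol\tau$ gives $C(\lambda\boldsymbol\tau)-C(\boldsymbol\tau)\ge(1-1/\lambda)A(\lambda\boldsymbol\tau)$. It follows that

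$$A(\boldsymbol\tau)\le A(\lambda\boldsymbol\tau)\le\lambda A(\boldsymbol\tau)\quad(\lambda\ge1),\qquad\frac{d\,C(\lambda\boldsymbol\tau)}{d\log\lambda}=A(\lambda\boldsymbol\tau).\tag{A.4}$$

The next lemma plays the role of Kraft's inequality.

**Lemma A.1.** Take any softmax layer, any $\mathbf h_1,\dots,\mathbf h_N\in\mathbb R^d$ and any $\boldsymbol\rho\in[0,1)^d$. With $\mathbf u_i=(\mathbf w_i+\mathbf h_i)/2$,

$$\sum_{i=1}^Np(i\mid\mathbf h_i)\exp\Big(-\sum_k(1-\rho_k)u_{ik}^2\Big)\le\prod_k(1-\rho_k^2)^{-1/2}.$$

*Proof.* Let $P_{ij}=p(j\mid\mathbf h_i)$. Biases and normalizers cancel in a cross-ratio. Since $\langle\mathbf x,\mathbf y\rangle\le\|(\mathbf x+\mathbf y)/2\|_2^2$,

$$\frac{P_{ij}P_{ji}}{P_{ii}P_{jj}}=e^{-\langle\mathbf w_i-\mathbf w_j,\,\mathbf h_i-\mathbf h_j\rangle}\ge e^{-\|\mathbf u_i-\mathbf u_j\|_2^2}.\tag{A.5}$$

Consider square-summable sequences indexed by multi-indices $\ell\in\mathbb N_0^d$. Define

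$$\Phi(\mathbf u)_\ell=e^{-\|\mathbf u\|_2^2/2}\frac{\mathbf u^\ell}{\sqrt{\ell!}},\qquad f_{2\ell}=\prod_k\Big(\frac{\rho_k}2\Big)^{\ell_k}\frac{\sqrt{(2\ell_k)!}}{\ell_k!},$$

with all other entries of $f$ equal to zero. The exponential and binomial series give

$$\langle\Phi(\mathbf u),\Phi(\mathbf u')\rangle=e^{-\|\mathbf u-\mathbf u'\|_2^2/2},\qquad\langle f,\Phi(\mathbf u)\rangle=e^{-\frac12\sum_k(1-\rho_k)u_k^2},\qquad\|f\|^2=\prod_k(1-\rho_k^2)^{-1/2}.$$

Put $z_i=\sqrt{P_{ii}}\,\langle f,\Phi(\mathbf u_i)\rangle$ and $v=\sum_iz_i\sqrt{P_{ii}}\,\Phi(\mathbf u_i)$. The sum to be bounded is $Z=\sum_iz_i^2=\langle f,v\rangle$. The rows of $P$ sum to one, so by the arithmetic-geometric mean inequality and (A.5),

$$Z=\frac12\sum_{i,j}\big(z_i^2P_{ij}+z_j^2P_{ji}\big)\ge\sum_{i,j}z_iz_j\sqrt{P_{ij}P_{ji}}\ge\|v\|^2.$$

Cauchy–Schwarz now gives $Z^2\le\|f\|^2\|v\|^2\le\|f\|^2Z$. $\square$

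*Proof of Theorem 4.1.* Rotate $\mathbb R^d$ to the right singular basis of $\mathbf W$, so that $\sum_yw_{yk}^2\le s_k^2$. Use the quantities in (A.1) for $\boldsymbol\tau=\mathbf s/\sqrt m$, and let $\mathbf h_y$ attain $p_y^*$.

Multiply coordinate $k$ of every $\mathbf w_y$ by $\sqrt{t_k/\tau_k}$, and divide coordinate $k$ of every $\mathbf h_y$ by the same number. This changes no probability. In terms of the original vectors, the midpoints of the rescaled vectors satisfy

$$\sum_k(1-\rho_k)u_{yk}^2\le\frac12\sum_k(1-\rho_k)\Big(\frac{t_k}{\tau_k}w_{yk}^2+\frac{\tau_k}{t_k}h_{yk}^2\Big)=\frac{E_y+A\|\mathbf h_y\|_2^2}2,$$

where $E_y=\sum_ka_kw_{yk}^2/\tau_k^2$. By Lemma A.1, (A.1) and the column bounds,

$$\sum_yp_y^*\,e^{(A-E_y)/2}\le e^{C_m},\qquad\sum_yE_y\le mA.\tag{A.6}$$

At most $m$ words have $E_y>A$. By (A.6), the peak probabilities of the other words sum to at most $e^{C_m}$. This proves (4.2), and hence the bound on $N_{\rm eff}$.

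For $m=N$, Jensen's inequality applied to (A.6) gives

$$C_N-\log N\ge\frac1N\sum_y\Big(\log p_y^*+\frac{A-E_y}2\Big)\ge\frac1N\sum_y\log p_y^*.$$

This is the bound on $L^*_{\rm unif}$.

For general $\mathbf q$, the rearrangement inequality lets us assume that $p^*_y$ and $q_y$ are both nonincreasing. We may also assume $2m<N$ and $\epsilon:=C_m/\log m\le1$, since otherwise the claim is trivial. Let $T=\sum_{y>2m}q_y\log(1/p_y^*)$.

The log-sum inequality and (4.2) give

$$T\ge H_{2m}(\mathbf q)-\epsilon\,\bar q_{2m}\log m.$$

For $y>2m$, (4.2) also gives $mp_y^*\le e^{C_m}$, so

$$T\ge(1-\epsilon)\,\bar q_{2m}\log m.$$

Averaging these with weights $1-\epsilon$ and $\epsilon$ yields $T\ge(1-\epsilon)H_{2m}(\mathbf q)$. $\square$

## B PROOF OF THEOREM 4.2

**Preliminaries** We need codewords on which one or two quadratic forms are nearly constant. Conditioning a Gaussian on such a shell could inflate its covariance and violate the spectral constraint. We avoid this by choosing the most probable shell. Let $\mathbf g$ be standard Gaussian in $\mathbb R^d$.

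**Lemma B.1.** Let $r\in\{1,2\}$, and let $Q_1,\dots,Q_r$ be positive definite diagonal quadratic forms. Suppose that $Q_1(\boldsymbol\xi)=\sum_ka_k\xi_k^2$ with $a_k\le1/2$ and $\sum_ka_k=A$. There is a probability measure $\nu$ with the following properties.

1. Its density with respect to the law of $\mathbf g$ is at most $\Gamma=2\prod_j\big(2+4\sqrt{\operatorname{Var}Q_j(\mathbf g)}\big)$.
2. It is symmetric, and $\mathbb E_\nu\langle\mathbf v,\boldsymbol\xi\rangle^{2n}\le\mathbb E\langle\mathbf v,\mathbf g\rangle^{2n}$ for all $\mathbf v\in\mathbb R^d$ and all integers $n\ge1$.
3. On its support each $Q_j$ varies by at most $2$, and $A-6\le Q_1\le A+2$.

*Proof.* Write $Q=(Q_j)_{j\le r}$, and define

$$\omega(\mathbf u)=\prod_{j\le r}(1-|u_j|)_+,\qquad F(\mathbf x)=\mathbb E\,\omega(Q(\mathbf g)-\mathbf x).$$

The function $F$ is continuous and vanishes at infinity. Fix a maximizer $\mathbf x$, and let $\nu$ have density $\omega(Q-\mathbf x)/F(\mathbf x)$.

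*Property 1.* By Chebyshev's inequality, with probability at least $1/2$ every $Q_j(\mathbf g)$ lies within two standard deviations of its mean. Integrate $F$ over this box, enlarged by $1$ on every side. Since $\int\omega=1$, the integral is at least $1/2$. Hence $F(\mathbf x)\ge1/\Gamma$.

*Property 2.* Reweighting the Gaussian law by a monomial $\mathbf g^{2\ell}$ turns the $g_k^2$ into independent $\chi^2_{1+2\ell_k}$ variables. It therefore turns $Q(\mathbf g)$ into $Q(\mathbf g)+\mathbf Y$ in law, for an independent $\mathbf Y$. By maximality of $\mathbf x$,

$$\mathbb E_\nu\boldsymbol\xi^{2\ell}=\mathbb E\mathbf g^{2\ell}\cdot\frac{\mathbb EF(\mathbf x-\mathbf Y)}{F(\mathbf x)}\le\mathbb E\mathbf g^{2\ell}.$$

All other monomials have mean zero, because $\nu$ is invariant under coordinate sign changes. Expanding $\langle\mathbf v,\boldsymbol\xi\rangle^{2n}$ proves the claim.

*Property 3.* On the support, $|Q_j-x_j|\le1$. Each $Q_j(\mathbf g)$ is atomless, so the Lipschitz function $\omega$ is almost surely differentiable at $\mathbf U=Q(\mathbf g)-\mathbf x$. Thus $F$ is differentiable, and maximality gives $\mathbb E\nabla\omega(\mathbf U)=0$. Gaussian integration by parts gives

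$$\mathbb E\big[(\|\mathbf g\|_2^2-d)\,\omega(\mathbf U)\big]=2\,\mathbb E\langle Q(\mathbf g),\nabla\omega(\mathbf U)\rangle=2\,\mathbb E\langle\mathbf U,\nabla\omega(\mathbf U)\rangle.$$

We have $|u_j\partial_j\omega(\mathbf u)|\le\omega(\mathbf u-\mathbf e_j)+\omega(\mathbf u+\mathbf e_j)$. So, by maximality again, the right side is at most $4rF(\mathbf x)$ in absolute value.

Consequently $\sum_k(1-\mathbb E_\nu\xi_k^2)\le8$. Every summand is nonnegative by Property 2, so $\mathbb E_\nu Q_1\in[A-4,A]$. Since $Q_1$ varies by at most $2$, the claim follows. $\square$

We also use a standard covariance estimate.

**Lemma B.2** (Vershynin, 2012, Theorem 5.39 and Remark 5.40). Let $\boldsymbol\Xi\in\mathbb R^{m\times d}$ have i.i.d. sub-Gaussian rows with second moment matrix $\boldsymbol\Sigma$. With probability at least $1/2$,

$$\|m^{-1}\boldsymbol\Xi^\top\boldsymbol\Xi-\boldsymbol\Sigma\|_2\le\max\{\delta,\delta^2\},\qquad\delta=K_0\sqrt{d/m},$$

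where $K_0$ depends only on an upper bound for the sub-Gaussian norm of the rows.

For rows drawn from $\nu$, Property 2 makes $K_0$ absolute and gives $\boldsymbol\Sigma\preceq\mathbf I$. Put $\lambda_1=1+K_0\sqrt{d/m}$. The event $\mathcal E=\{\|\boldsymbol\Xi\|_2\le\lambda_1\sqrt m\}$ then has probability at least $1/2$.

*Proof of Theorem 4.2.*

**The code** Set

$$\boldsymbol\tau'=\frac{\mathbf s}{\lambda_1\sqrt m},\qquad\lambda_2=1+\frac2{A(\boldsymbol\tau')},\qquad\boldsymbol\tau=\frac{\boldsymbol\tau'}{\lambda_2}.$$

Use the quantities in (A.1) for this $\boldsymbol\tau$, and write $C=C(\boldsymbol\tau)$. By (A.4), we have $A\le A(\boldsymbol\tau')\le\min\{A_m,\lambda_2A\}$. Together with two applications of (A.3), this gives

$$C\ge C_m-2-K_0A_m\sqrt{d/m},\qquad1+\frac2A\le1+\lambda_2(\lambda_2-1)\le\lambda_2^2.\tag{B.1}$$

Let $Q_1(\boldsymbol\xi)=\sum_ka_k\xi_k^2$ and $Q_2(\boldsymbol\xi)=\frac12\sum_k\beta_k\rho_k\xi_k^2$. Take $\nu$ from Lemma B.1 with $r=1$. Since $\operatorname{Var}Q_1(\mathbf g)=2\sum_ka_k^2\le A_m$, we have $\Gamma\le9\sqrt{1+A_m}$.

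Draw the rows $\boldsymbol\xi_1,\dots,\boldsymbol\xi_m$ of $\boldsymbol\Xi$ independently from $\nu$. For $i\le m$, set

$$\mathbf w_i=\boldsymbol\tau'\odot\boldsymbol\xi_i,\qquad\mathbf h_i=\lambda_2^{-1}\,\mathbf t\odot\boldsymbol\xi_i,\qquad b_i=-Q_2(\boldsymbol\xi_i).$$

Any remaining rows of $\mathbf W$ are zero. On $\mathcal E$, we have $\sigma_k(\mathbf W)\le\|\boldsymbol\Xi\|_2\,\tau_k'\le s_k$. Also $\|\mathbf h_i\|_2^2=Q_1(\boldsymbol\xi_i)/(A\lambda_2^2)\le1$, by Property 3 and (B.1). So the code is feasible on $\mathcal E$.

**Interference** The logit of word $j$ at $\mathbf h_i$ is

$$z_{ij}=\sum_k\beta_k\xi_{ik}\xi_{jk}-Q_2(\boldsymbol\xi_j).$$

Since $\beta_k=a_k+\beta_k\rho_k$, we have $z_{ii}=Q_1(\boldsymbol\xi_i)+Q_2(\boldsymbol\xi_i)$. Since $1+\beta_k\rho_k=(1-\rho_k^2)^{-1}$, a Gaussian integral gives, for every $\boldsymbol\xi$,

$$\mathbb E\exp\Big(\sum_k\beta_k\xi_kg_k-Q_2(\mathbf g)\Big)=De^{Q_2(\boldsymbol\xi)}.\tag{B.2}$$

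By Properties 1 and 3, it follows that for $j\ne i$,

$$\mathbb E\big[e^{z_{ij}-z_{ii}}\mid\boldsymbol\xi_i\big]\le\Gamma De^{-Q_1(\boldsymbol\xi_i)}\le\Gamma e^{6-C}.$$

Let $X_i=\sum_{j\le m,\,j\ne i}e^{z_{ij}-z_{ii}}$. Conditioning on $\mathcal E$ at most doubles the mean of a nonnegative variable. Hence

$$\mathbb E[X_i\mid\mathcal E]\le\eta:=2m\Gamma e^{6-C}.\tag{B.3}$$

By (B.1), $\eta\le\eta_m$ when $K$ is large enough.

**The first two bounds** Some realization in $\mathcal E$ has $\frac1m\sum_iX_i\le\eta$. Send the biases of the words $y>m$, if there are any, to $-\infty$. Then $p(i\mid\mathbf h_i)\to1/(1+X_i)$. Jensen's inequality gives $N_{\rm eff}\ge m/(1+\eta)$ and, for $m=N$, $L^*_{\rm unif}\le\log(1+\eta)$.

**General frequencies** Give each word $y>m$ the hidden state $\mathbf 0$ and the bias $\log(Bq_y/\bar q_m)$, where $B=\sqrt\eta\,e^{A-6}$. These words add $B$ to every softmax denominator.

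Since $z_{ii}\ge A-6$, a word $i\le m$ has loss at most $X_i+\sqrt\eta$. A word $y>m$ has loss at most $\log(\bar q_m/q_y)+Y/B$, where $Y=\sum_{j\le m}e^{-Q_2(\boldsymbol\xi_j)}$. By (B.2) at $\boldsymbol\xi=\mathbf 0$,

$$\mathbb E[Y\mid\mathcal E]\le2m\Gamma D=\eta e^{A-6}=B\sqrt\eta.$$

So the $\mathbf q$-weighted loss has conditional mean at most $H_m(\mathbf q)+\eta+\sqrt\eta$, and some feasible realization does at least as well.

**Removing the bias** Take $m=N$, and use Lemma B.1 with $r=2$. Since $\operatorname{Var}Q_2(\mathbf g)\le\sum_k\beta_k^2\le s_1^2/N$, the constant $\Gamma$ grows by a factor of at most $2+4s_1/\sqrt N$. All biases now lie in an interval of length $2$. Setting them to zero multiplies each $X_i$ by at most $e^2$. Enlarging $K$ completes the proof. $\square$

## C PROOF OF THEOREM 4.3

(i) The lower bound follows from (4.3) and $L^*_{\rm unif}\ge0$.

If $C_N\le\log N$, then $A_N\le\log N$ and $A_N\sqrt{d/N}\le1$. So (4.4) gives the upper bound. If $C_N>\log N$, scale $\mathbf s$ down until $C_N=\log N$. This only shrinks the feasible set, and the previous case applies.

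(ii) Write $A=A_M$. For the upper bound, take $\epsilon=(\log A)/A$ and $m=\lceil M/(1-\epsilon)^2\rceil$. By (A.3) and (4.1), we have $C_m\le\log M-\epsilon A$. Thus (4.3) gives $N_{\rm eff}\le m+M/A$.

For the lower bound, take

$$\epsilon=\frac{2\log A}A+2K\sqrt{\frac dM},\qquad m=\lfloor(1-\epsilon)^2M\rfloor.$$

Eventually $M/4\le m\le N$ and $A_m\ge A\ge e$. Applying (A.3) at $\mathbf s/\sqrt m$ gives $C_m\ge\log M+\epsilon A_m$. Since $(\log x)/x$ decreases for $x\ge e$,

$$\eta_m\le K\sqrt{1+A_m}\exp\Big(-\frac{2A_m\log A}A\Big)\le\frac{K\sqrt{1+A_m}}{A_m^2}=O(1/A).$$

Now apply $N_{\rm eff}\ge m/(1+\eta_m)$. In both directions, rounding costs a relative error of $O(1/M)$, which is $O(\sqrt{d/M})$. $\square$

## D PROOFS OF COROLLARIES 5.1 AND 5.2

By (A.1) and (A.2),

$$A(\boldsymbol\tau)=\int_0^{1/2}\#\{k\le d:\tau_k^2>A\,\theta(a)\}\,da.\tag{D.1}$$

*Proof of Corollary 5.1.* Let $\tau_k=xk^{-\gamma}$ and $B=(x^2/A)^{1/(2\gamma)}$. For almost every $a$, the count in (D.1) equals $\min\{d,\lfloor B\theta(a)^{-1/(2\gamma)}\rfloor\}$. Also $\int_0^{1/2}\theta^{-1/(2\gamma)}=J_\gamma$, which is finite for $\gamma>1/2$. Hence $A\le J_\gamma B$, that is,

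$$A\le(J_\gamma^\gamma x)^{2/(2\gamma+1)}\qquad\text{for all }x>0.$$

Suppose that $x\to\infty$ and $d/x^{2/(2\gamma+1)}\to\infty$. Then $B\to\infty$ and $A=o(d)$. By (D.1), $A$ is at least a constant times $\min\{d,\lfloor B\rfloor\}$, so $B=o(d)$. Dominated convergence now gives $A\sim J_\gamma B$, so the displayed bound is asymptotically an equality.

By (A.4), $C(\boldsymbol\tau)=\int_0^1A(\lambda\boldsymbol\tau)\,d\lambda/\lambda$. A second use of dominated convergence gives

$$C(\boldsymbol\tau)\sim\big(\gamma+\tfrac12\big)(J_\gamma^\gamma x)^{2/(2\gamma+1)}.\tag{D.2}$$

Take $m=\kappa c_1^2/(\log c_1)^{2\gamma+1}$ with $\kappa>0$ fixed, and $x=c_1/\sqrt m$. Our assumption on $d$ permits (D.2), so

$$\frac{C_m}{\log m}\to\frac{2\gamma+1}4\Big(\frac{J_\gamma^{2\gamma}}\kappa\Big)^{1/(2\gamma+1)}.$$

The limit equals one exactly when $\kappa$ is the constant in the corollary. By monotonicity, this determines $M$ up to a factor $1+o(1)$. We also have $A_M\asymp\log c_1$ and $d/M\to0$. Theorem 4.3(ii) therefore gives $N_{\rm eff}\sim M$.

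For the Zipfian claim, the same calculation gives $C_m\sim u^{-1/(2\gamma+1)}\log M$ when $m=\lfloor uM\rfloor$ and $u>0$ is fixed. For large $m\le N/2$ and $y>m$, we have $\bar q_m\asymp m^{1-\alpha}$ and $\bar q_m/q_y\asymp m(y/m)^\alpha$. Hence $H_m(\mathbf q)\asymp m^{1-\alpha}\log m$.

Apply (4.3) with $u=2$. Apply (4.4) with a fixed $u$ so small that eventually $\eta_m\le M^{-2\alpha}$. Both bounds have order $M^{1-\alpha}\log M$, and substituting the value of $M$ finishes the proof. $\square$

*Proof of Corollary 5.2.* Let $\tau_k=x\exp(-c_2k^\gamma)$. For almost every $a$, the count in (D.1) equals

$$\min\bigg\{d,\ \Big\lfloor\Big(c_2^{-1}\log_+\frac x{\sqrt{A\theta(a)}}\Big)^{1/\gamma}\Big\rfloor\bigg\}.$$

For $x\ge1$, the relations $A\ge a_1$ and $A\theta(a_1)=\tau_1^2$ keep $A$ bounded away from zero. So (D.1) gives $A=O(1+(\log x)^{1/\gamma})$.

If $x\to\infty$ and $d/(\log x)^{1/\gamma}\to\infty$, dominated convergence gives $A\sim\frac12(c_2^{-1}\log x)^{1/\gamma}$. Integrating (A.4) from $x=1$, where $C=O(1)$, yields

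$$C(\boldsymbol\tau)\sim\frac\gamma{2(\gamma+1)}\,c_2^{-1/\gamma}(\log x)^{1+1/\gamma}.\tag{D.3}$$

Take $m=c_1^2/x^2$ with $\log x=\kappa(\log c_1)^{\gamma/(\gamma+1)}$ and $\kappa>0$ fixed. Then

$$\frac{C_m}{\log m}\to\frac\gamma{4(\gamma+1)}\,c_2^{-1/\gamma}\kappa^{1+1/\gamma}.$$

Setting this limit equal to one and using monotonicity gives the stated asymptotics for $\log(c_1^2/M)$. Again $A_M\to\infty$ and $d/M\to0$, so $N_{\rm eff}\sim M$ by Theorem 4.3(ii). $\square$
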